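# The size of exact linear and semidefinite formulations of row layout problems

Claude

*Autonomous unpublished manuscript*

**Abstract** In the multi-row facility layout problem (MRFLP), $n$ departments of given lengths are placed in $m$ rows without overlap so that a weighted sum of their horizontal center distances is as small as possible. Fischer, Fischer and Hungerländer solve it by enumerating row assignments and suggest looking for a single model instead. We determine, up to a constant factor in the exponent, how large a linear or semidefinite program must be in order to be exact for all non-negative weights. Its constraints may depend arbitrarily on the lengths, but not on the weights. For $2\le m\le n/2$ the worst-case size is $m^{\Theta(n)}$. The same holds for the space-free problem and for the problem with a fixed row assignment. If both restrictions are imposed, the size drops to $2^{\Theta(n)}$. For integer lengths of at most $L$, where $L\ge n^{60}$, the size for the first three problems is $2^{\Theta(n+\min\{n\log m,\,m\log L\})}$. The lower bounds are asymptotic and use no complexity assumption.

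**Keywords** Facility layout · Extended formulations · Semidefinite programming · Exact solution methods

**Mathematics Subject Classification** 90C27 · 90C22 · 90C57

## 1 Introduction

This paper concerns the limits of linear and semidefinite models for row layout problems. We first introduce the problems and the notion of an exact formulation, and then review related work.

**The multi-row facility layout problem** We are given departments $[n]=\{1,\dots,n\}$ with lengths $\ell_i>0$, and $m$ rows. A layout specifies a row and a center $p_i\in\mathbb R$ for each department, such that $|p_i-p_j|\ge(\ell_i+\ell_j)/2$ whenever $i\neq j$ share a row. Its distance vector $d$ has the entries $d_{ij}=d(i,j)=|p_i-p_j|$. As in [11], distances between rows are neglected. For connectivities $w\ge0$, the MRFLP asks for a layout minimizing $\sum_{i<j}w_{ij}d_{ij}$.

**Further row layout problems** In the *space-free* problem SF-MRFLP, all rows start at a common origin and contain no gaps. In the FR-MRFLP, gaps are allowed but the row of each department is prescribed. Imposing both restrictions gives the *parallel row ordering problem* kPROP.

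The single-row problem can be solved by dynamic programming over subsets [20]. It has a strong betweenness model [1], and its distance polytope was studied in [4]. For several rows there are mixed-integer models [2,3,22], semidefinite relaxations [15] and combinatorial bounds [8]. Fischer, Fischer and Hungerländer [11] enumerate the row assignments and solve a kPROP or an FR-MRFLP for each. They reach 16 departments in two rows and 13 in five. As future work they propose a study of the associated polyhedra and a single model that includes the row assignment.

**Exact formulations** An *instance* $\mathcal I$ of one of the four problems consists of all data except $w$. Its *layout polyhedron* is
$$\mathcal P(\mathcal I)=\operatorname{conv}\{d: d\text{ is the distance vector of a feasible layout}\}+\mathbb R_{\ge0}^{\binom n2}.$$
Minimizing $w^\top d$ over $\mathcal P(\mathcal I)$ gives the optimal value for every $w\ge 0$.

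A *linear formulation* of size $s$ represents a set as an affine image of the intersection of $\mathbb R^s_{\ge0}$ with an affine space. A *semidefinite formulation* of size $s$ uses the cone of positive semidefinite (psd) $s\times s$ matrices instead. Betweenness, ordering and any other additional variables are therefore allowed. We write $\operatorname{xc}(\mathcal I)$ and $\operatorname{sxc}(\mathcal I)$ for the smallest sizes of a linear and of a semidefinite formulation of $\mathcal P(\mathcal I)$. Clearly $\operatorname{sxc}\le\operatorname{xc}$.

Lower bounds on these quantities come from matrix factorizations [10,13,23]. Exponential bounds for linear formulations of the cut polytope were proved in [10], and superpolynomial bounds for semidefinite ones in [17]. Exponential semidefinite bounds for several combinatorial problems have appeared recently [9,16,19]. Since $\mathcal P(\mathcal I)$ has dimension $\binom n2$, embedding the cut polytope of a complete graph cannot give more than $2^{O(n)}$; see [12] for this square-root barrier. We know of no earlier lower bound for row layouts that grows with the number of rows.

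**Illustration** Let departments $1,\dots,4$ with $\ell_i=i$ form the beginning of a space-free double-row layout. We want to append two departments of lengths 1 and 5 so that their centers coincide. This is possible after the split $\{2,4\},\{1,3\}$, where both centers come to lie at $6.5$. It is impossible after $\{1,4\},\{2,3\}$ and after $\{1,2\},\{3,4\}$. So the row ends store information about the row assignment, and the objective can read it. We will show that $m$ rows can store $\Omega(n\log m)$ bits in such a way that no formulation can compress them.

**Contributions and outline** Our main result is the following. All constants in the asymptotic notation are absolute.

**Theorem 1** *Let $2\le m\le n/2$. Over all instances with $n$ departments and $m$ rows, the maximum of $\operatorname{xc}$ and the maximum of $\operatorname{sxc}$ both have the following order.*

| Problem | Arbitrary lengths | Integer lengths at most $L$, where $L\ge n^{60}$ |
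|---|---|---|
| MRFLP, SF-MRFLP, FR-MRFLP | $m^{\Theta(n)}$ | $2^{\Theta(n+\min\{n\log m,\ m\log L\})}$ |
| kPROP | $2^{\Theta(n)}$ | $2^{\Theta(n)}$ |

Thus, in the worst case, every exact formulation of the MRFLP is at least as large as a fixed positive power of the number of row assignments. For $m=\lfloor n/2\rfloor$ the size is $(n!)^{\Theta(1)}$, already with polynomially bounded lengths. Fixing the row assignment removes the dependence on $m$ in the space-free case, but not when spaces are allowed. The lower bounds extend to enumeration schemes whose subproblems do not depend on $w$ (Corollary 13).

Section 2 proves the upper bounds. Section 3 provides a sparse matrix of exponential semidefinite rank. Section 4 stores the variables of this matrix in departments, with $\Omega(\log m)$ bits per department. Section 5 constructs the instances and completes the proof. Section 6 lists open questions.

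## 2 A flow formulation for row layout problems

We extend the subset recursion of [20] and turn it into a flow model in the standard way [18].

Associate with a layout a multigraph whose nodes are the real numbers that occur as a left end, a center or a right end. Each department contributes two edges, which join its center to its ends. Call the layout *connected* if this graph is connected and its leftmost node is 0.

Space-free layouts with origin 0 are connected. If spaces are allowed, fix a row assignment, an order of the centers and the position of one center. The feasible positions then form a pointed polyhedron on which $d$ is linear and non-negative. Hence every distance vector dominates a convex combination of those at the vertices. At a vertex the tight constraints connect all departments, and each of them says that two centers coincide or two departments touch. So connected layouts suffice to generate $\mathcal P(\mathcal I)$ in all four problems.

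**Lemma 2** *Over all connected layouts, the vector of the centers of $j$ given departments takes at most $j!\,(j+1)^{4n}$ values. For integer lengths at most $L$ it takes at most $(2nL)^j$ values.*

*Proof* Take a closed walk from 0 that traverses each edge once in each direction. The signed lengths $\pm\ell_i/2$ of its $4n$ arcs do not depend on the layout. Cut the walk at its first visits to the $j$ centers. The centers are determined by the order of these visits and by the distribution of the arcs among the $j+1$ pieces. For integer lengths, each center is a positive multiple of $1/2$ and is at most $nL$. □

**Proposition 3** *Let $2\le m\le n$. For all four problems $\operatorname{xc}(\mathcal I)\le m^{O(n)}$, and $\operatorname{xc}(\mathcal I)\le2^n(nL)^{O(m)}$ for integer lengths at most $L$. For the kPROP, $\operatorname{xc}(\mathcal I)=O(n^22^n)$.*

*Proof* Build a connected feasible layout by adding its departments in the order of their centers. The *state* after a step consists of the set $S$ of placed departments and, for each row, its last department (if any) with its position. Let the network be the union of the resulting paths of states over all connected feasible layouts.

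Whether a new department fits behind its predecessor, touches it, or starts at 0 can be read off the arc. So every path from the empty state to a state with $S=[n]$ describes a feasible layout. Give each arc after the first step the length "new center minus previous center". Then $d_{ij}$ is the total length of those arcs of the path whose tail set $S$ contains exactly one of $i,j$. This is linear in the path. The unit flow polytope and $\binom n2$ slack variables therefore give a formulation of $\mathcal P(\mathcal I)$.

An arc is determined by $S$ and by at most $m+1$ departments with their rows and centers. Lemma 2 and $m\log n=O(n\log m)$ give the first two bounds. For the kPROP, $S$ determines all row ends, so it suffices to record $S$ and the department placed last. □

## 3 A sparse matrix of exponential semidefinite rank

The *psd rank* $\operatorname{rk}_{\rm psd}F$ of a non-negative matrix is the least $r$ such that $F(a,x)=\operatorname{tr}(X_aQ(x))$ for psd $r\times r$ matrices $X_a$ and $Q(x)$. Direct sums show that it is subadditive under addition and under concatenation of columns.

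We use the framework of Lee, Raghavendra and Steurer [17]. The idea of factorizing a noisy version of $Q$ and controlling the high-degree part of the factors is due to Kothari and Lin [16]. We claim no priority for exponential bounds of this kind. We give a full proof of the version that we need, which involves only linearly many evenly distributed terms.

Fix a constant $0<\rho<1/44$ and put
$$\tau=44\rho,\qquad \eta=\rho^5/4,\qquad \Delta=\lceil4/\eta^2\rceil,\qquad \gamma=1/(10^5\Delta),\qquad B=16/\gamma .$$
We choose $\rho$ so small that
$$B(2\tau^2)^{12}\le\gamma/8. \tag{1}$$
This is possible because the two sides have the orders $\rho^{14}$ and $\rho^{10}$. We write $\chi_U(z)=\prod_{i\in U}z_i$, and $\oplus$ for the symmetric difference of sets.

### 3.1 Parity systems

A *parity system* is a non-empty family $\mathcal E$ of subsets of $[N]$, called *equations*, each with at most five elements and a sign $b_E\in\{\pm1\}$. Put
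$$\operatorname{val}(z)=\frac1{|\mathcal E|}\sum_{E\in\mathcal E}b_E\chi_E(z),\qquad z\in\{\pm1\}^N .$$
For $\mathcal J\subseteq\mathcal E$ let $\operatorname{odd}(\mathcal J)$ be the symmetric difference of its members. We call the system *hard* if $\gamma N\ge1$, if $\operatorname{val}(z)\le\eta$ for all $z$, and if
$$|\operatorname{odd}(\mathcal J)|\ge|\mathcal J|\quad\text{whenever }|\mathcal J|\le4\gamma N. \tag{2}$$
An *incidence* is a pair $(E,i)$ with $i\in E\in\mathcal E$.

**Lemma 4** *Let $q\ge100$ divide $N\ge1/\gamma$, and let $h\ge1000\Delta N/q^2$ be an integer. There is a hard system whose variables and equations can be distributed among $q$ nodes as follows. Each node has $N/q$ variables and at most $\Delta N/q$ equations. Every incidence joins two different nodes, and any two nodes are joined by at most $h$ incidences.*

*Proof* Distribute the variables and $\Delta N$ equations evenly. For each equation draw five variables independently and uniformly, and keep those drawn an odd number of times.

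Consider $j\le4\gamma N$ equations. If fewer than $2j$ of their $5j$ draws repeat an earlier one, then more than $j$ variables are drawn exactly once. Hence (2) fails with probability at most
$$\sum_{1\le j\le 4\gamma N}\Big(\frac{e\Delta N}{j}\Big)^j32^j\Big(\frac{5j}N\Big)^{2j}\le\sum_{j\ge1}10^{-j}=\frac19 .$$

Call a draw bad if its variable lies at the node of its equation, or if at least $h$ other draws join the same two nodes. The expected number of such other draws is at most $10\Delta N/q^2\le h/100$. So a draw is bad with probability at most $1/50$. Delete all equations with a bad draw. By Markov's inequality, more than half of the equations are deleted with probability at most $1/5$.

Fix an outcome that satisfies (2) and keeps at least $\Delta N/2$ equations, and choose the signs at random. By Hoeffding's inequality, some $z$ has $\operatorname{val}(z)>\eta$ with probability at most $2^Ne^{-\eta^2\Delta N/4}<1$. □

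The next construction is due to Grigoriev [14] and Schoenebeck [21].

**Lemma 5** *For a hard system there are numbers $\psi_U\in[-1,1]$, $U\subseteq[N]$, such that $\psi_\emptyset=1$, $\psi_E=b_E$ for $E\in\mathcal E$, and $(\psi_{U\oplus V})_{|U|,|V|\le\gamma N}$ is psd.*

*Proof* If $U=\operatorname{odd}(\mathcal J)$ with $|\mathcal J|\le2\gamma N$, put $\psi_U=\prod_{E\in\mathcal J}b_E$. Such a $\mathcal J$ is unique by (2). Otherwise put $\psi_U=0$.

Let $U,V,W$ have size at most $\gamma N$, and let $\mathcal J,\mathcal J'$ represent $U\oplus V$ and $V\oplus W$ in this way. Then (2) gives $|\mathcal J\oplus\mathcal J'|\le|U\oplus W|\le2\gamma N$, so $\psi_{U\oplus W}=\psi_{U\oplus V}\psi_{V\oplus W}$. Hence $\psi_{U\oplus V}\ne0$ defines an equivalence relation, and the matrix is block diagonal with psd blocks of rank one. □

### 3.2 Smoothing matrix-valued functions

Let $T$ be the noise operator, defined by $T\chi_U=\rho^{|U|}\chi_U$ and applied entrywise to matrix-valued functions. Put $\alpha=12/11$. Expectations refer to the uniform distribution.

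**Lemma 6** *Let $Q$ map $\{\pm1\}^M$ to psd $r\times r$ matrices. There is a psd matrix $Z=(Z_{UV})_{U,V\subseteq[M]}$ with $r\times r$ blocks such that*
$$TQ(x)=\sum_{U,V}\tau^{|U|+|V|}\chi_{U\oplus V}(x)\,Z_{UV}\qquad\text{and}\qquad \operatorname{tr}Z^\alpha\le\mathbb E_x\operatorname{tr}Q(x)^\alpha .$$

*Proof* First let $M=1$, and put $s=(\alpha-1)/4=1/44$, so that $\tau s=\rho$. Write $Q(x)^{1/2}=A_0+xA_1$ and $Q_0=\mathbb EQ=A_0^2+A_1^2$. Define
$$Z=\begin{pmatrix}A_0\\ sA_1\end{pmatrix}\begin{pmatrix}A_0& sA_1\end{pmatrix}+\begin{pmatrix}(1-\rho^2)A_1^2&0\\0&0\end{pmatrix}.$$
This matrix is psd. The sum in the statement equals $Q_0+\rho x(A_0A_1+A_1A_0)=TQ(x)$. Moreover,
$$Z\preceq(1-2s)\begin{pmatrix}Q_0&0\\0&0\end{pmatrix}+s\begin{pmatrix}A_0\\ A_1\end{pmatrix}\begin{pmatrix}A_0& A_1\end{pmatrix}+s\begin{pmatrix}Q_0+A_1^2&0\\0&0\end{pmatrix},$$
since the difference is block diagonal with blocks $\rho^2A_1^2$ and $(s-s^2)A_1^2$. The middle product has the same non-zero eigenvalues as $Q_0$. The function $X\mapsto\operatorname{tr}X^\alpha$ is monotone and convex, so
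$$\begin{aligned}\operatorname{tr}Z^\alpha-\operatorname{tr}Q_0^\alpha&\le s\big(\operatorname{tr}(Q_0+A_1^2)^\alpha-\operatorname{tr}Q_0^\alpha\big)\\&\le s\alpha\operatorname{tr}\big((Q_0+A_1^2)^{\alpha-1}A_1^2\big)\le(\alpha-1)\operatorname{tr}\big(Q_0^{\alpha-1}A_1^2\big).\end{aligned} \tag{3}$$
The last step uses $A_1^2\preceq Q_0$, the operator monotonicity of $X\mapsto X^{\alpha-1}$, and $\alpha2^{\alpha-1}\le4$.

For real $u,v\ge0$ we have
$$u^{2\alpha}-v^{2\alpha}-\alpha v^{2\alpha-2}(u^2-v^2)\ge(\alpha-1)v^{2\alpha-2}(u-v)^2. \tag{4}$$
This is clear for $v=0$. Otherwise scale to $v=1$. The difference is then $u\,(u^{2\alpha-1}-(2\alpha-1)u+2\alpha-2)$, which is non-negative by Bernoulli's inequality.

Let $A=Q(x)^{1/2}$ and $R=Q_0^{1/2}$. Apply (4) to each pair of an eigenvalue $u$ of $A$ and an eigenvalue $v$ of $R$. Multiply by the squared inner product of the corresponding vectors of two orthonormal eigenbases, and sum. This gives
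$$\operatorname{tr}Q(x)^\alpha-\operatorname{tr}Q_0^\alpha-\alpha\operatorname{tr}\big(Q_0^{\alpha-1}(Q(x)-Q_0)\big)\ge(\alpha-1)\operatorname{tr}\big(Q_0^{\alpha-1}(A-R)^2\big).$$
Now average over $x$. The third term vanishes, and $\mathbb E(A-R)^2=(A_0-R)^2+A_1^2\succeq A_1^2$. Together with (3), this proves the case $M=1$.

For $M>1$, apply this case to the last variable, separately for each value $x'$ of the other variables. We obtain a psd function $Z'(x')$ of order $2r$ with $\mathbb E\operatorname{tr}Z'^\alpha\le\mathbb E\operatorname{tr}Q^\alpha$. Apply the induction hypothesis to $Z'$. The formula for the last variable is linear in $Z'$, so it commutes with the noise operator in $x'$. Composing the two formulas proves the claim. □

### 3.3 The rank bound

A *letter* is an element of $\{\pm1\}^B$. For a sequence $x$ of $N$ letters and $a\in[B]^N$, let $x[a]=(x_{1,a_1},\dots,x_{N,a_N})$. The matrix of a hard system is
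$$F(a,x)=3\eta-\operatorname{val}(x[a])\in[2\eta,2]. \tag{5}$$

**Theorem 7** *For every hard system, $\operatorname{rk}_{\rm psd}F\ge\frac12\sqrt\eta\,e^{\gamma N/8}$.*

*Proof* Let $F(a,x)=\operatorname{tr}(X_aQ(x))$ be a factorization of minimum order $r$. We first rescale it, compare [6]. By minimality, $\operatorname{conv}\{Q(x)\}$ contains a positive definite matrix. After a congruence transformation we may assume that the identity maximizes the determinant on this set. Differentiating $\log\det$ gives $\operatorname{tr}Q(x)\le r$. Also $\operatorname{tr}X_a\le2$, because this trace is a convex combination of entries of $F$.

Take $Z$ from Lemma 6 with $M=BN$. Hölder's inequality for the Schatten exponents $12/11$ and $12$, together with (1), yields
$$\sum_U(2\tau^2)^{|U|}\operatorname{tr}Z_{UU}\le r\Big(r\big(1+(2\tau^2)^{12}\big)^{BN}\Big)^{1/12}\le r^2e^{\gamma N/8}. \tag{6}$$

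For fixed $a$, the matrix with entries $S^a_{UV}=\tau^{|U|+|V|}\operatorname{tr}(X_aZ_{UV})$ is psd, and $TF(a,\cdot)=\sum_{U,V} S^a_{UV}\chi_{U\oplus V}$. For $I\subseteq[N]$ let $a(I)=\{(i,a_i):i\in I\}$. Define
$$G_{IJ}=\mathbb E_a\sum_{W\cap a([N])=\emptyset}S^a_{a(I)\cup W,\ a(J)\cup W}.$$
Then $G$ is psd. Fix $x[a]=z$, average over the other coordinates of $x$, and then average over $a$. We get
$$\sum_{I,J}G_{IJ}\chi_{I\oplus J}(z)=3\eta-\frac1{|\mathcal E|}\sum_E\rho^{|E|}b_E\chi_E(z).$$
Applying the linear functional $\chi_U\mapsto\psi_U$ of Lemma 5 gives
$$\sum_{I,J}G_{IJ}\psi_{I\oplus J}\le3\eta-\rho^5=-\eta. \tag{7}$$

If $U$ has $u_i$ elements in the $i$th letter, then $\mathbb E_aB^{|U\cap a([N])|}\le\prod_i(1+u_i)\le2^{|U|}$. Hence (6) implies
$$\Gamma:=\sum_IB^{|I|}G_{II}\le2r^2e^{\gamma N/8}.$$
The terms of (7) with $|I|,|J|\le\gamma N$ have a non-negative sum by Lemma 5. For the others we use $|G_{IJ}|\le\sqrt{G_{II}G_{JJ}}$ and the Cauchy–Schwarz inequality:
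$$\eta\le2\Gamma\Big(\sum_IB^{-|I|}\Big)^{1/2}\Big(\sum_{|J|>\gamma N}B^{-|J|}\Big)^{1/2}\le2\Gamma\Big(e^{N/B}\,e^{-\gamma N}e^{eN/B}\Big)^{1/2}\le2\Gamma e^{-3\gamma N/8}.$$
Thus $\eta\le4r^2e^{-\gamma N/4}$. □

## 4 Encoding parity systems in layouts

### 4.1 An exponential bound for all four problems

A *cost* is a non-negative linear combination of distances. An *optimal set* consists of the feasible layouts that remain after minimizing finitely many costs one after the other. The next lemma is the easy direction of the factorization theorem [10,13].

**Lemma 8** *Let $\mathcal F$ be an optimal set of $\mathcal I$, and let $d^x$ be distance vectors of layouts in $\mathcal F$. Let each $\Psi_a$ be a cost plus a constant, with $\Psi_a\ge0$ on $\mathcal F$. Then the matrix $(\Psi_a(d^x))$ has psd rank at most $\operatorname{sxc}(\mathcal I)+1$.*

*Proof* The costs defining $\mathcal F$ define a face of $\mathcal P(\mathcal I)$. Each point of this face dominates a convex combination of distance vectors from $\mathcal F$, so $\Psi_a\ge0$ on the face. Adding equations to a formulation of $\mathcal P(\mathcal I)$ gives a formulation of the face. After restricting to the smallest face of the psd cone that contains its feasible set, it is strictly feasible. By semidefinite duality, $\Psi_a$ has the form $\operatorname{tr}(X_aQ)+\lambda_a$ on the feasible matrices $Q$, with $X_a\succeq0$ and $\lambda_a\ge0$. Choose a preimage $Q(x)$ of each $d^x$. □

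In all constructions below, we reach exactly $n$ departments by adding unit-length departments that occur in no cost. They go into an unused row or to the right end of a row.

**Proposition 9** *Let $2\le m\le n/2$. Each of the four problems has an instance with integer lengths at most $n$ and $\operatorname{sxc}(\mathcal I)\ge2^{\Omega(n)}$.*

*Proof* Let $s=\lfloor n/4\rfloor$. Take unit-length departments $0$ and $i,i'$ for $i\in[s]$, and $m-1$ *blockers* of length $2s+1$. If rows are prescribed, the unit departments share a row and each blocker has its own.

First minimize the sum of the distances from 0 to the blockers. This aligns them, say at position 0. For $j\le s$, at most $2(j-1)$ of the departments $i,i'$ can now be closer than $j$ to 0. Next minimize $\sum_i(s+1-i)(d_{0i}+d_{0i'})$. The minimizers satisfy $p_i=-p_{i'}=iz_i$ with $z\in\{\pm1\}^s$, and every $z$ occurs in each of the four problems.

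On this optimal set, $d_{ij}=j-iz_iz_j$ for $i<j$. The sum of all distances among the departments $i,i'$ is constant, and adding a multiple of it makes coefficients non-negative. Hence every quadratic polynomial in the bits $v_i=(1+z_iz_s)/2$, $i<s$, equals a cost plus a constant there.

Take a hard system from Lemma 4 with $q=100$. A circuit with $O(N)$ AND and NOT gates computes from $x$ all the at most $B^5\Delta N$ products occurring in (5). So we can choose $N=\Omega(n)$ and identify the inputs and gates with bits $v_i$. For a gate $v=v'v''$ use the penalty $v'v''-2v(v'+v'')+3v$. For a gate $v=1-v'$ use $(v+v'-1)^2$. A penalty is 0 if the gate is correct and at least 1 otherwise.

Write $F(a,\cdot)$ as an affine function of the output bits and add twice the sum of the penalties. This quadratic polynomial is non-negative for all bits and equals $F(a,x)$ on the correct computation for $x$. Lemma 8 and Theorem 7 finish the proof. □

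### 4.2 Pockets and fillings

To go beyond $2^{O(n)}$, each department has to carry many variables. Packing logarithmically many variables into one object is a known device in running-time lower bounds [7]. The difficulty here is that the packed variables must be read and compared through distances on a line.

Let $k$ be a large odd integer, let $t\ge1$, and put $q=k^2$. The *nodes* are the elements $u=(u_1,u_2)$ of $\mathbb Z_k^2$, where $\mathbb Z_k=\{0,\dots,k-1\}$. Node $u$ has the *location* $y(u)=5(ku_2+u_1)+2$. We introduce *pockets*, each with a location, and group them into *bundles*:

- For each pair $\{u,v\}$ of distinct nodes there is an *edge bundle* with two pockets, located at $y(u)$ and $y(v)$.
- At each node $u$ there are $q$ numbered *node bundles*. Each has four pockets, located at $y(u)-2$, $y(u)-1$, $y(u)+1$ and $y(u)+2$.

The number $\mu$ of pockets is even and satisfies $4q^2\le\mu\le5q^2$. We write $y_P$ for the location of pocket $P$.

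Let $\sigma$ translate edge bundles and their pockets by $(1,0)$, and node bundles and their pockets by $(0,1)$. As $k$ is odd, each orbit of bundles has $k$ members. An orbit of pockets is called a *class*. It contains one pocket from each bundle of an orbit. The pockets of an edge class belong to the $k$ nodes of a horizontal line of $\mathbb Z_k^2$, and those of a node class to the $k$ nodes of a vertical line.

For each class $c$, each *layer* $g\in[t]$ and each *value* $\xi\in\mathbb Z_k$ there is an *item* $(c,g,\xi)$. The number of items is $\nu=\mu t$.

A *cell* is a pair $(\beta,g)$ of a bundle and a layer. A *filling* is a map $\varphi$ from the cells to $\mathbb Z_k$ such that $\varphi(\cdot,g)$ is bijective on every orbit of bundles. It places item $(c,g,\xi)$ in that pocket of $c$ whose bundle $\beta$ has $\varphi(\beta,g)=\xi$. We write $y_i$ for the resulting location of item $i$.

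The items of node classes form quadruples $j=(j^1,j^2,j^3,j^4)$ with a common orbit, layer and value. A quadruple always occupies the four pockets of one bundle, from left to right.

Put $\varepsilon=\nu^{-8}$. Suppose that the items are among the departments of an instance, and let $D>0$. A layout is *close* to a filling if $\big|d_{ij}-D|y_i-y_j|\big|\le\varepsilon D$ for all items $i,j$. The instance *realizes the fillings* if, for some $D$, it has an optimal set $\mathcal F$ and a cost $\Pi$ with the following properties.

- **(R1)** Every layout in $\mathcal F$ with $\Pi<1$ is close to some filling.
- **(R2)** For every filling, $\mathcal F$ contains a *standard layout* that is close to it and has $\Pi\le\varepsilon$. For each quadruple $j$, the distances $D_j=d(j^1,j^2)$ and $D_j'=d(j^3,j^4)$ are the same in all standard layouts.

### 4.3 A lower bound for instances that realize the fillings

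**Theorem 10** *There are constants $k_0$ and $c_0>0$ such that, for odd $k\ge k_0$ and $t\ge1$, every instance realizing the fillings has $\operatorname{sxc}(\mathcal I)\ge k^{c_0\nu}$.*

*Proof* Put $\kappa=\lfloor(\log_2k)/B\rfloor$, $h=t\kappa$ and $N=q\lfloor qh/(1000\Delta)\rfloor$. For large $k$ we have $N\ge\nu\kappa/(10^4\Delta)$, and Lemma 4 provides a hard system distributed among our nodes.

*Storing the system.* Fix a surjection from $\mathbb Z_k$ onto the sequences of $\kappa$ letters. A *memory* is an arbitrary map $\omega$ from the cells to $\mathbb Z_k$, so each cell holds $\kappa$ letters. We reserve places for the following letters:

- for each variable, an *original* in a node bundle at its node;
- for each equation, one *copy* of each of its variables, all in one cell of a node bundle at the node of the equation;
- for each incidence, a *message* in the edge bundle of its two nodes.

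An edge bundle has $h$ places, which suffices. A node has room for $qt\lfloor\kappa/5\rfloor\ge qh/10$ groups of five letters and needs at most $qh/500$.

Compare each message with the corresponding copy and with the corresponding original. Let $f_a(\omega)$ be the expression (5), with each equation evaluated on its own copies, plus twice the number of failed comparisons. If no comparison fails, then $f_a(\omega)=F(a,x)$, where $x$ is the sequence of originals. Otherwise $f_a(\omega)\ge1$. So $f_a\ge2\eta$ on all memories. For each $x$, fix a memory $\omega^x$ with originals $x$ in which no comparison fails.

*From memories to fillings.* A *key* is a map $\zeta$ from the cells to $\mathbb Z_k$. It *covers* $x$ if $\omega^x-\zeta$ is a filling. There are at most $\nu$ cells, so a random key covers a given $x$ with probability at least $(k!/k^k)^{\nu/k}\ge e^{-\nu}$. There are at most $k^\nu$ sequences $x$. Hence some set of $\lceil e^\nu(\nu\ln k+1)\rceil\le e^{2\nu}$ keys covers all of them.

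Fix a key $\zeta$. We claim that the columns of $F$ covered by $\zeta$ form a matrix of psd rank at most $\operatorname{sxc}(\mathcal I)+2$.

*From fillings to distances.* Let $i$ be an item of an edge class and $j$ a quadruple. Put $e_{ij}=1$ if the filling places them at the same node, and $e_{ij}=0$ otherwise.

Consider a cell of an edge bundle containing a node $u$, a cell of a node bundle at $u$, and two values $\xi,\xi'$. Let $i$ and $j$ be the item and the quadruple that these values would put at $u$. The horizontal line of $i$ and the vertical line of $j$ meet only in $u$. Therefore $e_{ij}=1$ holds exactly if the two cells have the values $\xi$ and $\xi'$.

Every non-constant term of $f_a$ is a function of two such cells. (For an equation the edge cell is arbitrary.) Expanding each term over the $k^2$ pairs of values gives, for all fillings $\varphi$,
$$f_a(\varphi+\zeta)=3\eta+\sum_{i,j}c^a_{ij}e_{ij},\qquad \sum_{i,j}|c^a_{ij}|\le k^2(1+20\Delta N)\le\nu^2 .$$

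Define the linear functions
$$o_{ij}(d)=\frac{d(i,j^1)-d(i,j^2)}{2D_j}+\frac{d(i,j^4)-d(i,j^3)}{2D'_j}.$$
In a standard layout, $i$ lies neither between $j^1$ and $j^2$ nor between $j^3$ and $j^4$. So each fraction is exactly $\pm\frac12$. Both are positive if $i$ and $j$ are at the same node, and they have opposite signs otherwise. Thus $o_{ij}=e_{ij}$ in standard layouts. In any layout close to a filling, $|o_{ij}-e_{ij}|\le4\varepsilon$.

The sum $Y_0$ of $|y_i-y_{i'}|$ over all pairs of items does not depend on the filling, and $Y_0\le\nu^3$. Summing again over all pairs of items, put
$$R(d)=\nu^2\Big(\sum d_{ii'}/D-Y_0\Big)+\nu^5\,\Pi(d),\qquad \Psi_a(d)=\tfrac52\eta+\sum_{i,j}c^a_{ij}o_{ij}(d)+R(d).$$
Even without the term $\nu^5\Pi$, all distances have non-negative coefficients in $\Psi_a$. The constant term is at least $-\nu^5$. So $\Psi_a\ge0$ whenever $\Pi\ge1$. By (R1), any other layout in $\mathcal F$ is close to a filling $\varphi$, and then, for large $k$,
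$$\Psi_a\ge f_a(\varphi+\zeta)-\eta/2-4\varepsilon\nu^2-\varepsilon\nu^4\ge0 .$$

For a covered $x$, let $d^x$ belong to the standard layout of $\omega^x-\zeta$. Then $|R(d^x)|\le\varepsilon(\nu^4+\nu^5)\le\eta/2$, and we have the exact identity
$$F(a,x)=\Psi_a(d^x)+\big(\eta/2-R(d^x)\big).$$
The second summand is non-negative and independent of $a$. Lemma 8 now proves the claim.

Summing over the keys and using Theorem 7, we obtain
$$\tfrac12\sqrt\eta\,e^{\gamma N/8}\le e^{2\nu}\big(\operatorname{sxc}(\mathcal I)+2\big).$$
Since $N=\Omega(\nu\log k)$, the theorem follows for large $k_0$. □

## 5 Instances that require large formulations

It remains to realize the fillings. Let $k\ge k_0$ be odd, and put
$$K=\nu k^t,\qquad D=K^{12},\qquad Y=K^{13},\qquad C=K^{16},\qquad H=2^t-1 .$$
Item $(c,g,\xi)$ has the *base length* $2^{g-1}$ and the *perturbation* $K^{-12}k^{g-1}\big(\xi-\frac{k-1}2\big)$. We use three facts.

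- **(a)** If the items of a class are split into $k$ groups of base length $H$ each, then every group has exactly one item of each layer. Indeed, no group can hold two items of layer $t$, so each holds one, and we continue downwards.
- **(b)** The total perturbation of such a group determines its $t$ values, by the uniqueness of expansions in base $k$.
- **(c)** The perturbations of a class sum to zero. Every set of items has a total perturbation of absolute value at most $K^{-11}$.

For a filling, $\theta(\beta)$ denotes the total perturbation in any one pocket of bundle $\beta$. All lengths below are multiples of $K^{-12}$ and are at most $10C$. After scaling, they are integers of at most $K^{30}$.

### 5.1 The MRFLP and the SF-MRFLP

**Lemma 11** *If $m\ge\mu$ and $n\ge m+3\nu$, then the MRFLP and the SF-MRFLP have instances with integer lengths at most $K^{30}$ that realize the fillings.*

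*Proof* Number the classes and the bundles starting from 1. Let $c_P$ and $b_P$ be the numbers of the class and of the bundle of pocket $P$. Item $(c,g,\xi)$ has length $2^{g-1}(1+cK)$ plus its perturbation. Each pocket $P$ gets a *left wall* $A_P$ and a *right wall* $A'_P$, whose half-lengths are
$$C+Dy_P+K^3b_P-H(1+c_PK)\qquad\text{and}\qquad C-Dy_P-K^3b_P,$$
respectively. Both lie within $Y$ of $C$. Each pocket also gets a *padding*, whose length is $5C$ minus the half-length of $A_P$. Finally there are $m-\mu$ blockers of length $10C$.

In the standard layout of a filling, all rows start at $-5C$ and have no gaps. Each blocker has its own row. The row of $P$ consists of its padding, $A_P$, its items in the order of their layers, and $A'_P$. So all left walls and blockers have center 0, and the right walls of bundle $\beta$ have center $2C+\theta(\beta)$.

We define $\mathcal F$ by three costs. In each step the standard layouts will be optimal among all MRFLP layouts. As they are space-free, the argument covers both problems.

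The first cost is the sum of the distances among the left walls and blockers. Its minimum is 0. So these $m$ departments lie in different rows and have a common center, say 0.

The second cost is $\sum_i\sum_P\big(d(i,A_P)+d(i,A'_P)\big)$, where $i$ runs over all items. By (c) it equals $2C\mu\nu$ in the standard layouts. Consider a minimizer of the first cost in which the second is no larger. Every item has $|p_i|\ge C-Y$, and each of the $\mu\nu$ terms is at least $|p(A'_P)|\ge2C-2Y$. Hence each term is at most $2C+2Y\mu\nu\le2.1C$. This has the following consequences.

- No item and no right wall shares a row with a blocker.
- All items and right walls lie on the same side of 0, say the right. Otherwise some term would be at least $4C-4Y$.
- All right walls contain $2C$ in their interior. So each left wall shares its row with exactly one right wall.
- Every item lies between the two walls of its row, since otherwise $p_i\ge3C-3Y$.

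The second cost is at least $\nu\sum_Pp(A'_P)$. This sum of centers equals $2C\mu$ plus the total length between the walls that is not covered by items. So the minimum is $2C\mu\nu$, and in every minimizer the items fill the space between the walls exactly.

The third cost is the sum of the distances between right walls of the same bundle. Its minimum is 0. This completes the definition of $\mathcal F$. Let $\Pi$ be twice the sum of the distances between all right walls.

To prove (R1), consider a layout in $\mathcal F$ with $\Pi<1$. The centers of the right walls have mean $2C$, so each is within $1/2$ of $2C$. Without the perturbations each center is an integer, which must be $2C$ by (c). For a row with walls $A_P$ and $A'_{P'}$, summing over its items, this says
$$\Big(\sum2^{g-1}-H\Big)+K\Big(\sum2^{g-1}c-Hc_P\Big)+K^3(b_P-b_{P'})+K^{12}(y_P-y_{P'})=0 .$$
The first three brackets are integers of absolute value less than $K$, $K^2$ and $K$. Hence all four brackets vanish. It follows that $P'=P$, that the items of the row have base length $H$, and that their weighted mean class is $c_P$.

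The $k$ rows of class 1 can therefore hold only items of class 1, and they hold all of them. By induction the same is true for every class. By (a), each row has one item of each layer. Right walls of the same bundle are aligned, so by (b) their rows hold the same values. We have found a filling. Each item $i$ satisfies $0\le p_i-C-Dy_i\le K^4\le\varepsilon D$, which proves (R1).

The standard layouts satisfy the same estimate, and $\Pi\le2\mu^2K^{-11}\le\varepsilon$. In the difference of the positions of two members of a quadruple, the node, the bundle number and the perturbations cancel. What remains depends only on their classes and their layer. This proves (R2). □

### 5.2 The MRFLP with fixed row assignment

Now an item cannot choose its row. It chooses a gap within its row instead, and additional rows compare the lengths of the gaps.

**Lemma 12** *If $m>3\mu$ and $n\ge11\nu$, then the FR-MRFLP has an instance with integer lengths at most $K^{30}$ that realizes the fillings.*

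*Proof* The length of an item is its base length plus its perturbation. We use three kinds of rows, each with a cost.

*Class rows.* Let the pockets of a class have locations $\bar y_1<\dots<\bar y_k$. Note that $\sigma$ maps each of them to the next one, cyclically. The row of the class contains its items and *separators* $S_0,\dots,S_k$. For $0<j<k$, the separator $S_j$ has length $D(\bar y_{j+1}-\bar y_j)-H$ and *target* $D(\bar y_j+\bar y_{j+1})/2$. The separators $S_0$ and $S_k$ have length $2C-H$ and targets $D\bar y_1-C$ and $D\bar y_k+C$. When centered at their targets, the separators leave a gap of length $H$ around each $D\bar y_j$. We call $S_{j-1}$ and $S_j$ the left and right separator of the $j$th pocket.

The cost of the row is $\sum_i(d(i,S_0)+d(i,S_k))$, summed over its other departments. There are at most $K$ of these, and their total length is at most $Y$. Each term is at least $2C-H$, and at least twice this if $i$ is not between $S_0$ and $S_k$. Since $2C-H>KY$, the cost is minimal exactly if all these departments lie between $S_0$ and $S_k$ without gaps.

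*The frame row.* For each number that occurs as a target, this row contains a *marker* of length 1. Between consecutive markers it contains one spacer, whose length is the difference of the two targets minus 1. The cost is the sum of the distances between consecutive members of this chain. It is minimal exactly if consecutive members touch. After translating and reflecting the layout, each marker is then centered at its target.

*Link rows.* For any two consecutive pockets of a bundle, we link their left separators, and we link their right separators. Let the targets of two linked separators $S,S'$ have distance $\lambda$. If $\lambda=0$, the cost of the link is $d(S,S')$. Otherwise we add a row with two departments $J,J'$ of length $\lambda$ and use the cost $d(S,J)+d(J,J')+d(J',S')$. In both cases the cost is at least $\lambda$, and equality can be attained exactly if $d(S,S')=\lambda$.

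There are at most $2\mu$ separators and at most $2\mu$ links. So we have used at most $3\mu$ rows and $11\nu$ departments. Let $\mathcal F$ be the set of minimizers of the sum of all these costs. Let $\Pi$ be four times the sum of the distances from the separators to their markers.

Given a filling, choose numbers $\delta(\beta)$ with $\delta(\sigma\beta)=\delta(\beta)+\theta(\beta)$, and with $\delta=0$ for one bundle of each orbit. By (c), this is consistent around each orbit and $|\delta(\beta)|\le K^{-11}$. For each pocket of $\beta$, displace its left separator from its target by $\delta(\beta)$ and its right separator by $\delta(\sigma\beta)$. A separator shared by two pockets receives the same displacement from both. The gap has length $H+\theta(\beta)$, and we fill it with the items of the pocket in the order of their layers.

Linked separators have equal displacements. So all the costs attain their minima simultaneously, and hence they do so in every layout of $\mathcal F$. These standard layouts have $\Pi\le8\mu K^{-11}\le\varepsilon$, $|p_i-Dy_i|\le K$ for all items, and $D_j=D'_j=D$. This proves (R2).

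Now consider a layout in $\mathcal F$ with $\Pi<1$. Every separator is within $1/4$ of its target. Each gap therefore has a length within $1/2$ of $H$, and it is filled by items. Their base length must be $H$, so (a) applies. Linked separators have exactly the distance of their targets, which is an integer, so their displacements are equal. Hence all gaps of a bundle have the same length, and by (b) they hold the same values. This is a filling with $|p_i-Dy_i|\le K$ for all items, which proves (R1). □

### 5.3 Proof of the main result and consequences for enumeration

*Proof of Theorem 1* The upper bounds follow from Proposition 3. Proposition 9 gives the lower bound $2^{\Omega(n)}$, which settles the kPROP and the case of bounded $m$.

Let $m$ exceed a sufficiently large constant. Choose the largest odd $k$ with $200k^4\le m$. Then $k\ge k_0$, $\mu\le m/40$ and $\mu=\Omega(m)$. Choose the largest integer $t$ with $22\mu t\le n$ and $k^{60t}\le L$. Since $m\le n/2$ and $L\ge n^{60}$, we have $t\ge1$. Lemmas 11 and 12 apply, and $K^{30}\le n^{30}L^{1/2}\le L$. Theorem 10 gives
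$$\log\operatorname{sxc}(\mathcal I)\ge c_0\,\mu t\log k=\Omega\big(\min\{n\log m,\ m\log L\}\big).$$
The larger of this bound and that of Proposition 9 has the claimed order. For arbitrary lengths, take $L$ sufficiently large. □

**Corollary 13** *Let $\mathcal P_1,\dots,\mathcal P_J$ be non-empty sets with linear or semidefinite formulations of size at most $s$, chosen independently of $w$. Suppose that for every $w\ge0$ the minimum of $w^\top d$ over their union is attained and equals the optimal value of $\mathcal I$. Then $J(s+1)+n^2\ge\operatorname{sxc}(\mathcal I)$.*

*In particular, for $2\le m\le n/2$, such a scheme for the MRFLP, the SF-MRFLP or the FR-MRFLP needs $J(s+1)\ge m^{\Omega(n)}$ in the worst case.*

*Proof* Each $\mathcal P_j$ satisfies all valid inequalities of $\mathcal P(\mathcal I)$ and is thus contained in it. Each vertex of $\mathcal P(\mathcal I)$ is the unique minimizer for some $w>0$, so it lies in some $\mathcal P_j$. Following Balas [5], homogenize the $j$th formulation with a variable $\lambda_j\ge0$, require $\sum_j\lambda_j=1$, and let $d$ dominate the sum of the images. Solutions with $\lambda_j=0$ contribute only recession directions of $\mathcal P(\mathcal I)$. So this is a formulation of $\mathcal P(\mathcal I)$ of size at most $J(s+1)+n^2$. □

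**Remark 14** For the SF-MRFLP, the enumeration of [11] combined with the kPROP formulation of Proposition 3 has total size $O(n^2(2m)^n)$. By Corollary 13 this is optimal up to the constant in the exponent. In particular, rules that discard row assignments on the basis of the lengths alone, such as the balancing rule of [11], cannot reduce the worst-case total size to $m^{o(n)}$. When spaces are allowed, even a single subproblem of the enumeration can require size $m^{\Omega(n)}$.

## 6 Conclusion and future work

For $2\le m\le n/2$, we determined the worst-case size of exact linear and semidefinite formulations of four row layout problems up to a constant factor in the exponent. At this scale semidefinite formulations have no advantage over linear ones. Among the four problems, only the kPROP always has a formulation whose size is single-exponential with a base independent of $m$.

The constants in our lower bounds are very small, so the bounds say nothing about instances of the sizes solved in [11]. They also do not restrict algorithms whose cuts or pruning depend on the connectivities. It would be interesting to determine the exact base of the exponential for two rows. Other open cases are integer lengths below $n^{60}$ and relaxations that only need to be accurate up to a fixed relative error.
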